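\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\einf}{ess \, inf}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\lip}{lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\CD}{\mathsf{CD}}
\newcommand{\RCD}{\mathsf{RCD}}
\newcommand{\BCD}{\mathsf{BCD}}
\newcommand{\PP}{\mathcal{P}_2}

\title{Multi-output Borell--Brascamp--Lieb inequality for barycenters and a characterization of RCD spaces}
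\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Satomi recently proved a Euclidean Borell--Brascamp--Lieb inequality in which every input function has its own output function.
We prove such an inequality on every $\RCD(K,N)$ space with $1<N<\infty$, with barycenters in place of linear combinations and with the hypothesis imposed pointwise.
Its distortion coefficients are explicit.

We then show that the version of this inequality along optimal couplings characterizes these spaces.
Consider geodesic metric measure spaces whose volume growth is at most $e^{Cr^2}$.
A proper space of this kind is $\RCD(K,N)$ if and only if the densities of Wasserstein barycenters of two and of three measures satisfy the inequality.
Without properness, the space is $\RCD(K,\infty)$ if and only if the entropy satisfies the $K$-Jensen inequality at such barycenters.
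In particular, the barycenter curvature-dimension condition $\BCD(K,\infty)$ of Han--Liu--Zhu coincides with $\RCD(K,\infty)$ in this class.
\end{abstract}

\section{Introduction}

The Borell--Brascamp--Lieb inequality \cite{Bor75,BL76} compares the integrals of several input functions with the integral of one output function.
For two inputs, its Riemannian version \cite{CMS01} was one of the origins of the curvature-dimension condition $\CD(K,N)$ of Lott--Villani and Sturm \cite{LV09,Stu06}.
That condition also holds on normed spaces.
The Riemannian condition $\RCD(K,N)$ excludes the non-Euclidean ones by an axiom of a different nature: the Sobolev energy is required to be a quadratic form \cite{AGS14b,Gig15}.
This paper shows that the extra axiom is what is needed to pass from two inputs to three.

A \emph{weight} is a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of positive numbers with sum $1$.
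We write $M_p^\lambda(r_i)=(\sum_i\lambda_ir_i^p)^{1/p}$ for the weighted power mean of $r_1,\dots,r_m\ge0$, and $Q_N(p)=p/(1-Np)$ for $-\infty\le p\le1/N$.
Both are extended by continuity.
Our starting point is the following result.

\begin{theorem}[Satomi {\cite[Theorem 1.3]{Sat26}}]
\label{thm:Satomi}
Let $f_i,g_i\colon\R^N\to\R_{\ge0}$ be integrable with $\|f_i\|_1>0$, and let $-\infty\le p\le1/N$.
Then
\[
\einf_{x\colon f_i(x_i)>0}M_p^\lambda\left(\frac{g_i(\sum_j\lambda_jx_j)}{f_i(x_i)}\right)
\le M^\lambda_{Q_N(p)}\left(\frac{\|g_i\|_1}{\|f_i\|_1}\right).
\]
\end{theorem}

Throughout, a \emph{metric measure space} $(X,d,\mm)$ is a complete separable geodesic space with a Borel measure of full support such that
\begin{equation}
\label{eq:growth}
\int_Xe^{-Cd(o,x)^2}\,d\mm(x)<\infty\quad\text{for some $o\in X$ and $C>0$.}
\end{equation}
This growth bound is automatic under $\CD(K,\infty)$ \cite[I, Theorem 4.24]{Stu06}.
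A \emph{barycenter} of points $x_1,\dots,x_m$ of a metric space is a minimizer of $z\mapsto\sum_i\lambda_id(z,x_i)^2$.

\begin{definition}[Distortion coefficients]
\label{def:beta}
Let $K\in\R$ and $1<N<\infty$.
Let $s$ solve $s''+\frac K{N-1}s=0$ with $s(0)=0$ and $s'(0)=1$.
Let $D$ be its first positive zero, with $D=\infty$ if $K\le0$.
For $0\le\ell<D$, put
\[
a(\ell)\coloneqq\frac1N+\frac{N-1}N\cdot\frac{\ell s'(\ell)}{s(\ell)},\qquad
b(\ell)\coloneqq\left(\frac\ell{s(\ell)}\right)^{(N-1)/N},
\]
where $a(0)=b(0)=1$.
Let $z$ be a barycenter of $x=(x_1,\dots,x_m)$, and put $\ell_i=d(z,x_i)$.
We call $(x,z)$ \emph{admissible} if all $\ell_i<D$ and $\sum_j\lambda_ja(\ell_j)>0$.
In that case we set
\[
\beta_i(x,z)\coloneqq\left(\frac{b(\ell_i)}{\sum_j\lambda_ja(\ell_j)}\right)^N.
\]
\end{definition}

For $K\le0$ every barycenter is admissible.
We have $\beta_i=1$ for $K=0$ and $\beta_i\ge1$ for $K>0$.

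\begin{theorem}
\label{thm:BBL}
Let $(X,d,\mm)$ be an $\RCD(K,N)$ space with $1<N<\infty$, and let $\lambda$ be a weight.
Let $f_i\colon X\to[0,\infty)$ and $g_i\colon X\to[0,\infty]$ be integrable Borel functions with $\|f_i\|_1>0$.
Let $S$ be the set of admissible $(x,z)$ such that $f_i(x_i)>0$ and $g_i(z)<\infty$ for all $i$.
Then, for $-\infty\le p\le1/N$,
\begin{equation}
\label{eq:BBL}
\inf_{(x,z)\in S}M_p^\lambda\left(\beta_i(x,z)\frac{g_i(z)}{f_i(x_i)}\right)
\le M^\lambda_{Q_N(p)}\left(\frac{\|g_i\|_1}{\|f_i\|_1}\right).
\end{equation}
\end{theorem}

When $N$ is an integer and the distances are less than $D/2$, no larger continuous coefficient depending only on $\ell_i$ and on the distribution $\sum_j\lambda_j\delta_{\ell_j}$ works for all $m$ and $p$ (Proposition~\ref{prop:optimal}).

For the converse, we use barycenters in the Wasserstein space $(\PP(X),W_2)$.
We write $\Ent(\rho\mm)=\int\rho\log\rho\,d\mm$, with $\Ent=\infty$ on measures that are not absolutely continuous.
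Consider the following two statements.

\medskip
\noindent
\textbf{Statement $\mathsf J_\lambda(K,N)$.}
Any compactly supported probability measures $\mu_i=f_i\mm$ have a barycenter $\nu=\rho\mm$ with the following property.
There is a coupling $\gamma$ of $\mu_1,\dots,\mu_m,\nu$, optimal between $\nu$ and each $\mu_i$, such that $\gamma$-almost every $(x,z)$ is admissible and satisfies
\begin{equation}
\label{eq:J}
M^\lambda_{1/N}\left(\beta_i(x,z)\frac{\rho(z)}{f_i(x_i)}\right)\le1.
\end{equation}

\noindent
\textbf{Statement $\mathsf J_\lambda(K,\infty)$.}
Any $\mu_1,\dots,\mu_m\in\PP(X)$ of finite entropy have a barycenter $\nu$ with
\begin{equation}
\label{eq:Jensen}
\Ent(\nu)\le\sum_i\lambda_i\Ent(\mu_i)-\frac K2\sum_i\lambda_iW_2(\nu,\mu_i)^2.
\end{equation}

Inequality \eqref{eq:J} says that, when every output is the density of the barycenter, the bound \eqref{eq:BBL} for $p=1/N$ holds at almost every point of the coupling.

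\begin{theorem}
\label{thm:char}
Let $(X,d,\mm)$ be a metric measure space in the above sense, $K\in\R$, and $1<N\le\infty$.
If $N<\infty$, assume that $X$ is proper.
The following are equivalent.
\begin{enumerate}
\item $(X,d,\mm)$ is an $\RCD(K,N)$ space.
\item $\mathsf J_\lambda(K,N)$ holds for every $m$ and every weight $\lambda$.
\item $\mathsf J_\lambda(K,N)$ holds for $\lambda=(\frac12,\frac12)$ and for $\lambda=(\frac13,\frac13,\frac13)$.
\end{enumerate}
\end{theorem}

For $N=\infty$, the implication (1)$\Rightarrow$(2) is due to Han--Liu--Zhu \cite{HLZ24}.
They took \eqref{eq:Jensen} as the definition of a new condition $\BCD(K,\infty)$; see also \cite{HLZ25}.
Theorem~\ref{thm:char} shows that, for geodesic spaces satisfying \eqref{eq:growth}, this condition is exactly $\RCD(K,\infty)$.
To our knowledge, this converse was not known for general spaces.

The proofs rest on two arguments.
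For Theorem~\ref{thm:BBL}, we transport each $g_i$ to $f_i$ separately and minimize the weighted sum of the Kantorovich potentials.
A minimum point is a barycenter of its $m$ images.
The Laplacian of each potential is bounded in terms of $g_i/f_i$, and these bounds can be added because the Laplacian is linear.
For the converse, we linearize \eqref{eq:Jensen}.
It then says that the arithmetic mean of three functions minimizes the sum of their squared Sobolev distances to a fourth.
Only quadratic energies have this property.

Section~\ref{sec:prelim} lists the known facts that we use, and Section~\ref{sec:relation} compares our theorems with earlier work.
Theorem~\ref{thm:BBL} is proved in Section~\ref{sec:BBL}.
Theorem~\ref{thm:char} is proved in Section~\ref{sec:infinite} for $N=\infty$ and in Section~\ref{sec:finite} for $N<\infty$.
Section~\ref{sec:optimal} treats the optimality of the coefficients.

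\section{Metric measure spaces and preliminaries}
\label{sec:prelim}

This section recalls Sobolev calculus and optimal transport, and records some estimates for $a$ and $b$.

\subsection{Sobolev calculus}

Let $u$ be Lipschitz on bounded sets.
We put $\lip u(z)=\limsup_{y\to z}|u(y)-u(z)|/d(y,z)$ and denote the minimal weak upper gradient by $|Du|$.
The Cheeger energy $\Ch(u)=\frac12\int|Du|^2\,d\mm$ is the lower semicontinuous envelope in $L^2(\mm)$ of the functional $\frac12\int(\lip u)^2\,d\mm$ on bounded Lipschitz functions.
Lipschitz functions of bounded support give the same envelope.

\begin{fact}[\cite{AGS14a}]
\label{fact:calculus}
\leavevmode
\begin{enumerate}
\item The map $u\mapsto|Du|$ is pointwise a seminorm, and $|Du|=|Dv|$ almost everywhere on any set where $u-v$ is constant.
Multiplying $\mm$ by $e^w$, with $w$ bounded on bounded sets, does not change $|Du|$.
\item Almost everywhere, $|Du|(z)\le\limsup_{y\to z}(u(y)-u(z))_+/d(y,z)$.
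\item Let $\Pi$ be a finite measure on geodesics $(\omega_t)_{t\in[0,1]}$ in a bounded set, whose time marginals are all at most $C\mm$.
Then
\[
\int|u(\omega_1)-u(\omega_0)|\,d\Pi\le\int\!\!\int_0^1|Du|(\omega_t)\,d(\omega_0,\omega_1)\,dt\,d\Pi.
\]
\item For bounded Lipschitz $u$, the function $u_t(x)=\inf_y\{u(y)+d(x,y)^2/(2t)\}$ is Lipschitz in $(t,x)$.
For every $x$ it satisfies $\partial_tu_t+\frac12(\lip u_t)^2\le0$ at almost every $t$.
Moreover, $\frac12W_2(\mu,\mu')^2=\sup_u\{\int u_1\,d\mu'-\int u\,d\mu\}$.
\end{enumerate}
\end{fact}

The space is \emph{infinitesimally Hilbertian} if $\Ch$ satisfies the parallelogram law.
Then $|Du|^2$ polarizes to a pointwise bilinear form $\langle\nabla u,\nabla v\rangle$, which obeys the chain and Leibniz rules \cite{Gig15}.
An $\RCD(K,N)$ space is an infinitesimally Hilbertian $\CD(K,N)$ space.
Every such space is also $\RCD(K,\infty)$.

\subsection{Optimal transport under curvature bounds}

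An \emph{optimal geodesic plan} is a probability measure $\Pi$ on geodesics whose endpoints are optimally coupled.
We write $\mu_t$ for its marginal at time $t$ and $\rho_t$ for the density of $\mu_t$.
For $\ell<D$, put $\tau_t(\ell)=t^{1/N}(s(t\ell)/s(\ell))^{(N-1)/N}$, with $\tau_t(0)=t$.

\begin{fact}
\label{fact:finite}
An $\RCD(K,N)$ space with $1<N<\infty$ is proper and has the following properties.
\begin{enumerate}
\item (\cite{Che99}, with the Poincar\'e inequality of \cite{Raj12}.)
For locally Lipschitz $u$, one has $\lip u=|Du|$ almost everywhere.
\item (\cite{GRS16,CMo17}, \cite[Proposition 9.1]{CMi21}.)
Let $\mu_0\ll\mm$ and $\mu_1$ be compactly supported probability measures.
They are joined by a unique optimal geodesic plan $\Pi$, and $\Pi$ is induced by a map of the initial point.
For $0<t<1$ one has $\mu_t\ll\mm$, and $\Pi$-almost every $\omega$ has length $\ell<D$ and satisfies
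\[
\rho_t(\omega_t)^{-1/N}\ge\tau_{1-t}(\ell)\rho_0(\omega_0)^{-1/N}.
\]
If $\mu_1\ll\mm$, the term $\tau_t(\ell)\rho_1(\omega_1)^{-1/N}$ may be added on the right.
\end{enumerate}
\end{fact}

\begin{fact}
\label{fact:infinite}
\leavevmode
\begin{enumerate}
\item (\cite[Theorem 1.3]{Raj12}.)
In a $\CD(K,\infty)$ space, let $\mu_0,\mu_1\le C\mm$ be probability measures supported in a set of diameter $R$.
Then some optimal geodesic plan between them satisfies $\mu_t\le Ce^{|K|R^2/12}\mm$ for all $t$.
\item (\cite{RS14}.)
In an $\RCD(K,\infty)$ space, two absolutely continuous measures in $\PP(X)$ are joined by a unique optimal geodesic plan.
Its time marginals are absolutely continuous.
\item (\cite{HLZ24}.)
In an $\RCD(K,\infty)$ space, finitely many measures in $\PP(X)$ of finite entropy have a barycenter, and every barycenter satisfies \eqref{eq:Jensen}.
\end{enumerate}
\end{fact}

Put $\sigma_t^{N'}(\ell)=\sin(t\ell\sqrt{K/N'})/\sin(\ell\sqrt{K/N'})$.
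This is read as $t$ if $K\ell^2=0$, as a quotient of hyperbolic sines if $K\ell^2<0$, and as $\infty$ if $K\ell^2\ge N'\pi^2$.

\begin{fact}[\cite{CMi21}, and \cite{Li24} for infinite measures]
\label{fact:reduced}
A proper $\RCD(K,\infty)$ space is $\RCD(K,N)$ if it satisfies the reduced condition $\CD^*(K,N)$ of \cite{BS10}.
That is, it suffices that
\begin{equation}
\label{eq:reduced}
\int\rho_t^{1-1/N'}d\mm\ge\int\Bigl(\sigma^{N'}_{1-t}(\ell)\rho_0(\omega_0)^{-1/N'}+\sigma^{N'}_t(\ell)\rho_1(\omega_1)^{-1/N'}\Bigr)d\Pi
\end{equation}
for all $N'\ge N$, all $t\in(0,1)$, and all compactly supported $\mu_0,\mu_1\ll\mm$.
\end{fact}

\subsection{Estimates for the coefficients}

\begin{lemma}
\label{lem:ab}
For $0\le\ell<D$, the following hold.
\begin{enumerate}
\item $\tau_{1-t}(\ell)=1-ta(\ell)+o(t)$ and $\tau_t(\ell)=tb(\ell)+o(t)$ as $t\downarrow0$.
\item $N(\log b(\ell)+1-a(\ell))\ge K\ell^2/2$.
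\item $a(\ell)/b(\ell)=1-K\ell^2/(2N)+O(\ell^4)$ as $\ell\downarrow0$.
\end{enumerate}
Moreover, $a$ is bounded above on bounded sets, and $a(\ell)\to-\infty$ as $\ell\uparrow D$ if $K>0$.
\end{lemma}

\begin{proof}
Only (2) needs more than a direct computation.
Put $\theta=\ell\sqrt{|K|/(N-1)}$.
For $K>0$, add the inequalities $\log(\theta/\sin\theta)\ge\theta^2/6$ and $1-\theta\cot\theta\ge\theta^2/3$, and multiply by $N-1$.
For $K<0$, use $\log(\theta/\sinh\theta)\ge-\theta^2/6$ and $1-\theta\coth\theta\ge-\theta^2/3$ instead.
\end{proof}

\section{Relation between the main theorems and previous results}
\label{sec:relation}

We discuss in turn the Euclidean case, the case of a common output, and Wasserstein barycenters.

\subsection{The Euclidean case}

For $X=\R^N$ with $N\ge2$ and $K=0$, Theorem~\ref{thm:BBL} gives Theorem~\ref{thm:Satomi}, including the essential infimum.
To see this, set $f_i=0$ outside its points of approximate continuity and replace $g_i$ by its approximate upper limit.
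These changes affect only null sets.
At any point of $S$, the new expression in \eqref{eq:BBL} dominates the approximate upper limit of the old one, and hence its essential infimum.

The proof in \cite{Sat26} slices along coordinate directions, which has no counterpart on a curved space.
For $p=0$, an earlier Euclidean inequality with several outputs is due to Cordero-Erausquin--Maurey \cite{CEM17}.

\subsection{Common outputs}

Let $A_1,\dots,A_m$ be compact sets of positive measure in an $\RCD(K,N)$ space, and let $Z$ be the set of all barycenters of points $x_i\in A_i$.
Taking $f_i=\chi_{A_i}/\mm(A_i)$, $g_i=\chi_Z$ and $p=1/N$ in \eqref{eq:BBL} gives
\begin{equation}
\label{eq:BM}
\mm(Z)^{1/N}\ge\inf_{(x,z)\in S}\sum_i\lambda_i\beta_i(x,z)^{1/N}\mm(A_i)^{1/N}.
\end{equation}
For $K=0$ this is known \cite{KP17}, \cite[Proposition 6.8]{HLZ24}.

For $m=2$ and $K\ne0$, our coefficients are smaller than the classical ones of \cite{CMS01}.
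Indeed, with $\ell=d(x_1,x_2)<D$ and $h=\sum_j\lambda_j\ell_js'(\ell_j)/s(\ell_j)$, one finds
\[
\lambda_i\beta_i^{1/N}=\tau_{\lambda_i}(\ell)\,\frac{Nh^{(N-1)/N}}{1+(N-1)h}=\tau_{\lambda_i}(\ell)\bigl(1+O(\ell^4)\bigr).
\]
The classical coefficients use the fact that two points and their barycenter lie on one geodesic.
Proposition~\ref{prop:optimal} shows that this loss is unavoidable in a formula that involves only the distribution of the distances.

Unlike the classical inequality for two inputs, Theorem~\ref{thm:BBL} does not extend to $\CD(K,N)$ spaces.

\begin{example}
The plane with the maximum norm and Lebesgue measure is a $\CD(0,2)$ space.
For $0<\varepsilon\le1/6$, let $A_1,A_2$ be the rectangles $[\pm1-\varepsilon,\pm1+\varepsilon]\times[-\frac12,\frac12]$.
Let $A_3,A_4$ be their reflections in the diagonal, and take equal weights.

For $x_i\in A_i$, bound $\|z-x_i\|_\infty$ from below by the difference of the first coordinates if $i=1,2$, and of the second coordinates if $i=3,4$.
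The resulting quadratic function of $z$ has its minimum in $[-\varepsilon,\varepsilon]^2$, where all four bounds are equalities.
Thus $Z$ has area at most $4\varepsilon^2$, while each $A_i$ has area $2\varepsilon$.
So \eqref{eq:BM} fails.
\end{example}

\subsection{Wasserstein barycenters}

Wasserstein barycenters were introduced by Agueh--Carlier \cite{AC11}.
Kim--Pass \cite{KP17} proved a Jacobian inequality for them on smooth manifolds, with coefficients that depend on the manifold and are at least $1$ when the Ricci curvature is nonnegative.
Kolesnikov--Werner \cite{KW22} interpreted the Euclidean case as a pointwise Pr\'ekopa--Leindler inequality.
Inequality \eqref{eq:J} is the comparison form of these results, and the new point in its proof is the absence of smoothness.

On $\RCD$ spaces, Han--Liu--Zhu \cite{HLZ24} obtained integrated inequalities for the entropy, including a dimensional one.
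The pointwise inequality gives more.
For $K\ge0$, it implies $\rho(z)^{-1/N}\ge\sum_i\lambda_if_i(x_i)^{-1/N}$.
Hence, for bounded compactly supported densities,
\[
\|\rho\|_\infty^{-1/N}\ge\sum_i\lambda_i\|f_i\|_\infty^{-1/N},\qquad
\int U(\rho)\,d\mm\le\sum_i\lambda_i\int U(f_i)\,d\mm
\]
whenever $U$ is continuous, $U(0)=0$, and $r\mapsto r^NU(r^{-N})$ is convex and nonincreasing.

The converse in Theorem~\ref{thm:char} uses the optimality of the coupling.
We do not claim that \eqref{eq:BBL} alone implies $\RCD(K,N)$.

\section{Proof of the multi-output inequality}
\label{sec:BBL}

In this section $(X,d,\mm)$ is an $\RCD(K,N)$ space with $1<N<\infty$.
We first bound the Laplacian of one potential, and then add $m$ such bounds.

\subsection{The Laplacian of a Kantorovich potential}

Let $C\subset X$ be compact and let $\psi\colon C\to\R$ be continuous.
Put
\begin{equation}
\label{eq:potential}
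\varphi(z)\coloneqq\min_{x\in C}\left\{\tfrac12d(z,x)^2-\psi(x)\right\}.
\end{equation}
This function is locally Lipschitz and tends to $\infty$ at infinity.
A \emph{contact map} is a Borel map $T\colon X\to C$ such that $T(z)$ attains the minimum for every $z$.
Contact maps exist by measurable selection.
By Kantorovich duality, a contact map transports any compactly supported probability measure optimally.

Without the term containing $r$, the next lemma is Gigli's Laplacian comparison \cite{Gig15}.
Keeping that term is the idea of the Alexandrov--Bakelman--Pucci method on manifolds \cite{Cab97,Bre23}.

\begin{lemma}
\label{lem:Laplacian}
Let $T$ be a contact map, and let $\rho\mm$ be a compactly supported probability measure with $T_\#(\rho\mm)=f\mm$.
Put $\ell(z)=d(z,T(z))$.
Put $r=\rho/(f\circ T)$ on $\{\rho>0\}$ and $r=0$ elsewhere.
Then $\ell<D$ almost everywhere, and
\begin{equation}
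\label{eq:Laplacian}
N\int\eta\,\bigl(b(\ell)r^{1/N}-a(\ell)\bigr)\,d\mm\le\int\langle\nabla\eta,\nabla\varphi\rangle\,d\mm
\end{equation}
for every compactly supported Lipschitz function $\eta\ge0$.
\end{lemma}

\begin{proof}
Let $\Omega$ be a ball containing the supports of $\eta$ and $\rho$.
Apply Fact~\ref{fact:finite}~(2) to the normalized restriction of $\mm$ to $\Omega$ and its image under $T$.
For almost every $z\in\Omega$ we obtain a geodesic $t\mapsto T_t(z)$ from $z$ to $T(z)$, and $\ell(z)<D$.
By uniqueness, the same geodesics form the optimal plan from $\mu$ to $T_\#\mu$ for every probability measure $\mu\ll\mm|_\Omega$.

\emph{Step 1: a change of variables.}
Fix $0<t<1$ and put $j_t=(\tau_{1-t}(\ell)+\tau_t(\ell)r^{1/N})^N$.
We claim that
\begin{equation}
\label{eq:change}
\int_\Omega\eta(T_t(z))\,j_t(z)\,d\mm(z)\le\int_\Omega\eta\,d\mm.
\end{equation}
Let $\varrho$ be either $\rho$ or the normalized indicator function of $\Omega\cap\{\rho=0\}$; the second choice is omitted if this set is null.
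Let $\varrho_t$ be the density of $(T_t)_\#(\varrho\mm)$.
In both cases Fact~\ref{fact:finite}~(2) gives $j_t\le\varrho/(\varrho_t\circ T_t)$ almost everywhere on $\{\varrho>0\}$.
Therefore
\[
\int_{\{\varrho>0\}}(\eta\circ T_t)\,j_t\,d\mm\le\int\frac{\eta\circ T_t}{\varrho_t\circ T_t}\,\varrho\,d\mm=\int_{\{\varrho_t>0\}}\eta\,d\mm.
\]
The measure $(T_t)_\#(\mm|_\Omega)$ is absolutely continuous, so its optimal coupling back to $\mm|_\Omega$ is induced by a map.
This map is a left inverse of $T_t$ almost everywhere.
Hence the two sets $\{\varrho_t>0\}$ meet in a null set, and \eqref{eq:change} follows by addition.

\emph{Step 2: the derivative of $\eta$ along the geodesics.}
Definition \eqref{eq:potential} gives $\varphi(y)-\varphi(z)\le\frac12d(y,T(z))^2-\frac12\ell(z)^2$ for all $y$.
Thus $|D\varphi|\le\ell$ almost everywhere by Fact~\ref{fact:calculus}~(2), and $\varphi-\varphi\circ T_t\ge(t-t^2/2)\ell^2$.
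Applying Fact~\ref{fact:finite}~(1) to $\varphi+\varepsilon\eta$, we get almost everywhere
\begin{align*}
\limsup_{t\downarrow0}\varepsilon\,\frac{\eta-\eta\circ T_t}t
&\le\ell\,|D(\varphi+\varepsilon\eta)|-\ell^2
\le\frac{|D(\varphi+\varepsilon\eta)|^2-|D\varphi|^2}2\\
&=\varepsilon\langle\nabla\eta,\nabla\varphi\rangle+\frac{\varepsilon^2}2|D\eta|^2.
\end{align*}
Taking $\varepsilon=\pm1/k$ and $k\to\infty$ shows that $(\eta-\eta\circ T_t)/t\to\langle\nabla\eta,\nabla\varphi\rangle$ almost everywhere on $\Omega$.
These quotients are uniformly bounded.

\emph{Step 3: the limit.}
By Lemma~\ref{lem:ab}, $(j_t-1)/t$ tends to $w\coloneqq N(b(\ell)r^{1/N}-a(\ell))$, which is bounded below on $\Omega$.
Since $\ell$ is bounded on $\Omega$, there is a constant $c$ with $j_t\ge\tau_{1-t}(\ell)^N\ge1-ct$.
Replace $j_t$ by $\min\{j_t,1+kt\}$ in \eqref{eq:change}, subtract the right-hand side, and divide by $t$.
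Dominated convergence yields
\[
\int\eta\min\{w,k\}\,d\mm\le\int\langle\nabla\eta,\nabla\varphi\rangle\,d\mm.
\]
Monotone convergence as $k\to\infty$ gives \eqref{eq:Laplacian}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:BBL}]
Fix $R_i>\|g_i\|_1/\|f_i\|_1$.
We shall find $(x,z)\in S$ with
\begin{equation}
\label{eq:goal}
M^\lambda_{1/N}\left(\beta_i(x,z)\frac{g_i(z)}{R_if_i(x_i)}\right)\le1.
\end{equation}
H\"older's inequality $M_p^\lambda(u_iR_i)\le M^\lambda_{1/N}(u_i)M^\lambda_{Q_N(p)}(R_i)$ \cite[Lemma 2.7]{Sat26} then bounds the left-hand side of \eqref{eq:BBL} by $M^\lambda_{Q_N(p)}(R_i)$.
Letting $R_i$ decrease to $\|g_i\|_1/\|f_i\|_1$ proves the theorem.

By Lusin's theorem, there are compact sets $C_i\subset\{f_i>0\}$ such that $f_i|_{C_i}$ is continuous and $F_i\coloneqq\int_{C_i}f_i\,d\mm$ satisfies $R_iF_i>\|g_i\|_1$.
The barycenters of points $x_i\in C_i$ all lie in some open ball $U$.
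By the Vitali--Carath\'eodory theorem, there are lower semicontinuous functions $G_i\ge g_i$ with $\int_UG_i\,d\mm<R_iF_i$.
Adding a positive constant, we arrange that $G_i>0$ and $\int_UG_i\,d\mm=R_iF_i$.

Transport $G_i\chi_U\mm/(R_iF_i)$ optimally to $f_i\chi_{C_i}\mm/F_i$.
By Kantorovich duality and Fact~\ref{fact:finite}~(2), this is done by a contact map $T_i\colon X\to C_i$ of a pair $(\varphi_i,\psi_i)$ as in \eqref{eq:potential}.
Let $\ell_i$ and $r_i$ be as in Lemma~\ref{lem:Laplacian}, so that $r_i=G_i/(R_i\,f_i\circ T_i)$ on $U$.
Put
\[
\Phi\coloneqq\sum_i\lambda_i\varphi_i,\qquad
H\coloneqq N\sum_i\lambda_i\bigl(b(\ell_i)r_i^{1/N}-a(\ell_i)\bigr).
\]
Since $\langle\nabla\eta,\nabla\varphi\rangle$ is linear in $\varphi$, Lemma~\ref{lem:Laplacian} gives
\begin{equation}
\label{eq:sum}
\int\eta H\,d\mm\le\int\langle\nabla\eta,\nabla\Phi\rangle\,d\mm.
\end{equation}

Take $\eta=(\min\Phi+1/k-\Phi)_+$.
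The right-hand side equals $-\int_{\{\eta>0\}}|D\Phi|^2\,d\mm\le0$, and the open set $\{\eta>0\}$ has positive measure.
So there is a point $z_k$ with $\Phi(z_k)<\min\Phi+1/k$, all $\ell_i(z_k)<D$, and $H(z_k)\le0$.
Along a subsequence, $z_k\to z$ and $T_i(z_k)\to x_i\in C_i$.

The point $z$ minimizes $\Phi$, and $x_i$ attains the minimum defining $\varphi_i(z)$.
Hence, for every $y\in X$,
\[
\sum_i\lambda_i\left(\tfrac12d(y,x_i)^2-\psi_i(x_i)\right)\ge\Phi(y)\ge\Phi(z)=\sum_i\lambda_i\left(\tfrac12d(z,x_i)^2-\psi_i(x_i)\right).
\]
Thus $z$ is a barycenter of $x$.
In particular $z\in U$, and $z_k\in U$ for large $k$.

The inequality $H(z_k)\le0$ implies $\sum_i\lambda_ia(\ell_i(z_k))\ge0$.
By the last assertion of Lemma~\ref{lem:ab}, $d(z,x_i)<D$ for all $i$.
Using the semicontinuity of $G_i$ and the continuity of $f_i|_{C_i}$, we obtain in the limit
\[
\sum_i\lambda_i\,b(d(z,x_i))\left(\frac{G_i(z)}{R_if_i(x_i)}\right)^{1/N}\le\sum_i\lambda_i\,a(d(z,x_i)).
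\]
The left-hand side is positive, so $(x,z)$ is admissible.
It is also finite, so $(x,z)\in S$.
Since $g_i\le G_i$, we have \eqref{eq:goal}.
\end{proof}

\section{Proof of the characterization in infinite dimension}
\label{sec:infinite}

Here we prove Theorem~\ref{thm:char} for $N=\infty$.
The implication (1)$\Rightarrow$(2) is Fact~\ref{fact:infinite}~(3), and (2)$\Rightarrow$(3) is trivial.
For (3)$\Rightarrow$(1), we linearize the Wasserstein distance and then Jensen's inequality.

\subsection{Two first-order estimates for the Wasserstein distance}

Call a function $u$ \emph{tame} if, for some constant $c$ and all $x,z\in X$,
\[
|u(x)-u(z)|\le c\,\Lambda(z,x)\,d(z,x),\qquad\text{where }\Lambda(z,x)\coloneqq1+d(o,z)+d(o,x).
\]
In this subsection $\mu=e^w\mm\in\PP(X)$ with $w$ tame.
For $h\in L^\infty(\mu)$, put
\[
E^*(h)\coloneqq\sup\left\{\int uh\,d\mu-\frac12\int(\lip u)^2\,d\mu\;\middle|\;\text{$u$ bounded and Lipschitz}\right\}.
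\]
If $E^*(h)<\infty$, then $\int h\,d\mu=0$.
For bounded Lipschitz $u$ we have
\begin{equation}
\label{eq:Fenchel}
\frac12\int|Du|^2\,d\mu=\sup_{h\in L^\infty(\mu)}\left\{\int uh\,d\mu-E^*(h)\right\}.
\end{equation}
Indeed, by the Fenchel--Moreau theorem, the right-hand side is the lower semicontinuous envelope of $\frac12\int(\lip u)^2\,d\mu$ in $L^1(\mu)$.
Truncation shows that this agrees with the envelope in $L^2(\mu)$ at bounded functions, and Fact~\ref{fact:calculus}~(1) identifies the latter.

The first estimate uses Kuwada's argument; see \cite[Lemma 6.1]{AGS14a}.

\begin{lemma}
\label{lem:upper}
If $E^*(h)<\infty$, $t>0$, and $\kappa\coloneqq1-t\|h\|_\infty>0$, then
\[
\tfrac12W_2(\mu,(1+th)\mu)^2\le t^2E^*(h)/\kappa.
\]
\end{lemma}

\begin{proof}
With $u_q$ as in Fact~\ref{fact:calculus}~(4),
\begin{align*}
\int u_1(1+th)\,d\mu-\int u\,d\mu
&=\int_0^1\!\!\int\bigl((1+qth)\,\partial_qu_q+th\,u_q\bigr)\,d\mu\,dq\\
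&\le\int_0^1\!\!\int\Bigl(th\,u_q-\frac\kappa2(\lip u_q)^2\Bigr)\,d\mu\,dq.
\end{align*}
Testing $E^*(h)$ with $\kappa u_q/t$ bounds the inner integral by $t^2E^*(h)/\kappa$.
Now take the supremum over $u$.
\end{proof}

We write $\Ent_\mu$ for the entropy relative to $\mu$.
It is nonnegative, and $\Ent(\nu)=\Ent_\mu(\nu)+\int w\,d\nu$ on $\PP(X)$.

\begin{lemma}
\label{lem:lower}
Assume $\CD(K,\infty)$.
Let $h\in L^\infty(\mu)$ have mean zero, and put $\mu^t=(1+th)\mu$ for small $t>0$.
Let $\nu^t\in\PP(X)$ satisfy $W_2(\nu^t,\mu^t)=O(t)$ and $\Ent_\mu(\nu^t)\to0$ as $t\downarrow0$.
Then every tame $u$ satisfies
\[
\int u\,d(\mu^t-\nu^t)\le W_2(\nu^t,\mu^t)\left(\int|Du|^2\,d\mu\right)^{1/2}+o(t).
\]
\end{lemma}

\begin{proof}
Put $W_t=W_2(\nu^t,\mu^t)$, and let $\pi^t$ be an optimal coupling of $\nu^t$ and $\mu^t$.
Let $B$ be a ball about $o$ with $\mu(\partial B)=0$, and put
\[
G_t\coloneqq\left\{(z,x)\in B\times B\;\middle|\;\tfrac{d\nu^t}{d\mu}(z)\le2\right\}.
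\]
Since $\Ent_\mu(\nu^t)\to0$, we have $\nu^t(d\nu^t/d\mu>2)\to0$.
Hence $\pi^t|_{G_t}$ converges weakly to the image of $\mu|_B$ on the diagonal.
Also $\int\Lambda^2\,d\pi^t\to\int\Lambda(x,x)^2\,d\mu$.
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:outside}
\int_{G_t^c}|u(x)-u(z)|\,d\pi^t\le cW_t\left(\int_{X\setminus B}\Lambda(x,x)^2\,d\mu+o(1)\right)^{1/2}.
\end{equation}

For small $t$, both marginals of $\pi^t|_{G_t}$ are at most $2\mu|_B$.
Fact~\ref{fact:infinite}~(1), applied after normalization, joins them by a geodesic plan whose time marginals are at most $C\mm|_{B'}$.
Here the constant $C$ and the ball $B'$ do not depend on $t$.
Let $\alpha^t$ be the average of these time marginals.
The plan has quadratic cost at most $W_t^2$, so Fact~\ref{fact:calculus}~(3) gives
\begin{equation}
\label{eq:inside}
\int_{G_t}(u(x)-u(z))\,d\pi^t\le W_t\left(\int|Du|^2\,d\alpha^t\right)^{1/2}.
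\end{equation}
As $W_t\to0$, the measures $\alpha^t$ converge weakly to $\mu|_B$.
They are dominated by the finite measure $C\mm|_{B'}$, so they also converge against bounded Borel functions on $B'$.
In particular, $\int|Du|^2\,d\alpha^t\to\int_B|Du|^2\,d\mu$.
Add \eqref{eq:outside} and \eqref{eq:inside}, use $W_t=O(t)$, and let $B$ increase to $X$.
\end{proof}

\subsection{Linearization of Jensen's inequality}

\begin{proposition}
\label{prop:centroid}
Assume $\CD(K,\infty)$, and assume $\mathsf J_\lambda(K,\infty)$ for $\lambda=(\frac13,\frac13,\frac13)$.
Let $u_1,u_2,u_3,v$ be Lipschitz functions of bounded support with $u_1+u_2+u_3=0$.
Then
\begin{equation}
\label{eq:centroid}
\sum_{i=1}^3\Ch(u_i)\le\sum_{i=1}^3\Ch(u_i+v).
\end{equation}
\end{proposition}

\begin{proof}
Let $B$ be a ball containing all four supports.
By \eqref{eq:growth}, if $C$ is large then $V=C\,d(\cdot,B)^2$ makes $e^{-V}\mm$ a finite measure with finite second moment.
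Fix $0<\delta<1$.
Put $w=\delta v-V+c$, where the constant $c$ makes $\mu=e^w\mm$ a probability measure.
The function $w$ is tame.

Take $h_1,h_2,h_3\in L^\infty(\mu)$ with $E^*(h_i)<\infty$.
For small $t>0$, put $\mu_i^t=(1+th_i)\mu$.
Let $\nu^t$ be a barycenter of these measures satisfying \eqref{eq:Jensen}, and put $W_i=W_2(\nu^t,\mu_i^t)$.
Comparing $\nu^t$ with $\mu$ and using Lemma~\ref{lem:upper}, we obtain
\begin{equation}
\label{eq:variance}
\frac12\sum_iW_i^2\le\frac12\sum_iW_2(\mu,\mu_i^t)^2\le t^2(1+O(t))\sum_iE^*(h_i).
\end{equation}
Since $\Ent_\mu(\mu_i^t)=O(t^2)$, inequality \eqref{eq:Jensen} becomes
\begin{equation}
\label{eq:linear}
0\le3\Ent_\mu(\nu^t)\le\sum_i\int w\,d(\mu_i^t-\nu^t)+O(t^2).
\end{equation}
The right-hand side is $O(t)$, because $w$ is tame and $W_i=O(t)$.
Hence Lemma~\ref{lem:lower} applies to each pair $(\nu^t,\mu_i^t)$.

Fix $0<q<1$.
The relation $\sum_iu_i=0$ gives $\sum_i\int u_i\,d(\mu_i^t-\nu^t)=t\sum_i\int u_ih_i\,d\mu$.
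Using \eqref{eq:linear}, and then Lemma~\ref{lem:lower} for the function $u_i+qw$, we get
\begin{align*}
t\sum_i\int u_ih_i\,d\mu
&\le\sum_i\int(u_i+qw)\,d(\mu_i^t-\nu^t)+O(t^2)\\
&\le\sum_i\left(\frac{W_i^2}{2t}+\frac t2\int|D(u_i+qw)|^2\,d\mu\right)+o(t).
\end{align*}
Insert \eqref{eq:variance}, divide by $t$, and let $t\downarrow0$.
This gives
\[
\sum_i\left(\int u_ih_i\,d\mu-E^*(h_i)\right)\le\frac12\sum_i\int|D(u_i+qw)|^2\,d\mu.
\]
The functions $h_i$ were chosen independently.
So \eqref{eq:Fenchel} and the locality of $|Du|$ yield
\[
\sum_i\int_B|Du_i|^2\,d\mu\le\sum_i\int_B|D(u_i+q\delta v)|^2\,d\mu+3q^2\int|DV|^2\,d\mu.
\]
By convexity, $|D(u_i+q\delta v)|^2\le(1-q\delta)|Du_i|^2+q\delta|D(u_i+v)|^2$.
Substitute this, cancel, divide by $q\delta$, and let $q\downarrow0$.
Since $\mu=e^{\delta v+c}\mm$ on $B$, the result is
\[
\sum_i\int|Du_i|^2e^{\delta v}\,d\mm\le\sum_i\int|D(u_i+v)|^2e^{\delta v}\,d\mm.
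\]
Letting $\delta\downarrow0$ proves \eqref{eq:centroid}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of (3)$\Rightarrow$(1) for $N=\infty$]
The space $\PP(X)$ is geodesic, so a barycenter of two measures with equal weights is a midpoint.
Thus \eqref{eq:Jensen} is the $K$-convexity inequality for the entropy at some midpoint.
Iterating along dyadic times and using the lower semicontinuity of the entropy gives $\CD(K,\infty)$.
Hence \eqref{eq:centroid} holds.

It remains to prove the parallelogram law.
That \eqref{eq:centroid} singles out inner products is a classical kind of statement about normed spaces, and we include a proof.
Let $u,v$ be Lipschitz functions of bounded support.
The function $P(\xi)=\Ch(\xi_1u+\xi_2v)$ is convex and even on $\R^2$.
By \eqref{eq:centroid}, for all $\xi,\zeta\in\R^2$ the function
\[
e\mapsto P(\xi+e)+P(\zeta+e)+P(-\xi-\zeta+e)
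\]
is minimal at $e=0$.
Hence $\nabla P(\xi+\zeta)=\nabla P(\xi)+\nabla P(\zeta)$ for almost every $(\xi,\zeta)$.
For almost every $\zeta$, the locally Lipschitz function $\xi\mapsto P(\xi+\zeta)-P(\xi)$ therefore has constant gradient and is affine.
Comparing its values at $\xi$, $-\xi$ and $0$ gives
\[
P(\zeta+\xi)+P(\zeta-\xi)=2P(\zeta)+2P(\xi).
\]
By continuity, this holds for every $\zeta$.

For general $u,v$ of finite energy, choose Lipschitz functions of bounded support converging to them in $L^2$ and in energy.
Lower semicontinuity gives $\Ch(u+v)+\Ch(u-v)\le2\Ch(u)+2\Ch(v)$.
Applying this to $u+v$ and $u-v$ gives the reverse inequality.
\end{proof}

\section{Proof of the characterization in finite dimension}
\label{sec:finite}

Now let $N<\infty$ and let $X$ be proper.
We prove (1)$\Rightarrow$(2) from Lemma~\ref{lem:Laplacian}, and (3)$\Rightarrow$(1) from Section~\ref{sec:infinite}.

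\subsection{The pointwise inequality}

\begin{proof}[Proof of (1)$\Rightarrow$(2)]
Let $\mu_i=f_i\mm$ have compact support $C_i$.
We use the standard reformulation of the barycenter problem \cite{AC11,KP17}.
By gluing and measurable selection, $\frac12\sum_i\lambda_iW_2(\cdot,\mu_i)^2$ attains its minimum, which equals the optimal multi-marginal transport cost for
\[
c(x)=\min_z\tfrac12\sum_i\lambda_id(z,x_i)^2.
\]
Kantorovich duality gives continuous functions $\psi_i\colon C_i\to\R$ with $\sum_i\lambda_i\psi_i(x_i)\le c(x)$, such that $\sum_i\lambda_i\int\psi_i\,d\mu_i$ equals this minimum.
Define $\varphi_i$ by \eqref{eq:potential}.
Then $\Phi=\sum_i\lambda_i\varphi_i\ge0$.

Let $\nu$ be a barycenter, and let $\gamma$ be obtained by gluing optimal couplings of $\nu$ with the $\mu_i$.
Equality in the duality means that, for $\gamma$-almost every $(x,z)$, we have $\Phi(z)=0$ and $x_i$ attains the minimum defining $\varphi_i(z)$.
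In particular, $z$ is a barycenter of $x$, and $\nu$ has compact support.

Restrict $\gamma$ to $\{\max_if_i(x_i)\le k\}$ and normalize it.
Equality in the duality persists, so the last marginal of this measure is a barycenter of its other marginals.
Those have finite entropy, so the last marginal is absolutely continuous by Fact~\ref{fact:infinite}~(3).
Letting $k\to\infty$ gives $\nu=\rho\mm$.
By Fact~\ref{fact:finite}~(2), there are contact maps $T_i$ with $x_i=T_i(z)$ for $\gamma$-almost every $(x,z)$.

Apply Lemma~\ref{lem:Laplacian} to $\rho$ and each $T_i$.
We obtain \eqref{eq:sum}, now with $r_i=\rho/(f_i\circ T_i)$ on $\{\rho>0\}$.
Since $H$ is locally bounded below, \eqref{eq:sum} also shows that $H$ is locally integrable.
Replace $\eta$ in \eqref{eq:sum} by $\eta\theta_k$, where $\theta_k=(1-k\Phi)_+$.
As $\langle\nabla\theta_k,\nabla\Phi\rangle\le0$, we get
\[
\int\eta\theta_kH\,d\mm\le\int\theta_k\langle\nabla\eta,\nabla\Phi\rangle\,d\mm.
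\]
The right-hand side tends to $0$ as $k\to\infty$, because $|D\Phi|=0$ almost everywhere on $\{\Phi=0\}$.
Thus $\int_{\{\Phi=0\}}\eta H\,d\mm\le0$ for all $\eta\ge0$, and so $H\le0$ holds $\nu$-almost everywhere.
Since $r_i>0$ holds $\nu$-almost everywhere, this gives both admissibility and \eqref{eq:J}.
\end{proof}

\subsection{Recovering the curvature and the dimension}

\begin{proof}[Proof of (3)$\Rightarrow$(1)]
\emph{Step 1: $\mathsf J_\lambda(K,N)$ implies $\mathsf J_\lambda(K,\infty)$.}
The inequality $\log y\le y-1$ and Lemma~\ref{lem:ab}~(2) give
\[
\sum_i\lambda_i\log\beta_i\ge N\sum_i\lambda_i\bigl(\log b(\ell_i)+1-a(\ell_i)\bigr)\ge\frac K2\sum_i\lambda_i\ell_i^2.
\]
Since $M_0^\lambda\le M^\lambda_{1/N}$, inequality \eqref{eq:J} implies
\[
\log\rho(z)\le\sum_i\lambda_i\log f_i(x_i)-\frac K2\sum_i\lambda_i\ell_i^2.
\]
Integration against $\gamma$ proves \eqref{eq:Jensen} for compactly supported measures.

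In general, restrict the $\mu_i$ to increasing balls and normalize.
These measures converge to $\mu_i$ in $W_2$ and in entropy, and the minimal values of the barycenter problems converge.
The corresponding barycenters $\nu_k$ have bounded second moments.
As $X$ is proper, a subsequence converges weakly to some $\nu$, together with the optimal couplings.
By lower semicontinuity, $\nu$ is a barycenter of the $\mu_i$ and the costs of the couplings converge.
Hence the second moments of the $\nu_k$ are uniformly integrable, and $\nu_k\to\nu$ in $W_2$.
Lower semicontinuity of the entropy gives \eqref{eq:Jensen}.

By Section~\ref{sec:infinite}, the space is therefore $\RCD(K,\infty)$.

\emph{Step 2: the reduced condition.}
Let $\mu_0,\mu_1\ll\mm$ have compact support, and let $\Pi$ be the unique optimal geodesic plan between them (Fact~\ref{fact:infinite}~(2)).
Let $n$ be a power of $2$, and let $t=j/n$ with $0<j<n$.
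Apply $\mathsf J_{(1/2,1/2)}(K,N)$ to $\mu_{t-1/n}$ and $\mu_{t+1/n}$.
The resulting coupling lifts to an optimal geodesic plan.
By uniqueness, it is the law of $(\omega_{t-1/n},\omega_{t+1/n},\omega_t)$ under $\Pi$.

Fix $N'\ge N$ and put $y_t=\rho_t(\omega_t)^{-1/N'}$.
By \eqref{eq:J} and the inequality $M_{1/N'}^\lambda\le M^\lambda_{1/N}$, almost every $\omega$, of length $\ell$, satisfies
\[
y_{t-1/n}+y_{t+1/n}\le2c_ny_t,\qquad
c_n\coloneqq\left(\frac{a(\ell/n)}{b(\ell/n)}\right)^{N/N'}=1-\frac{K\ell^2}{2N'n^2}+O(n^{-4}),
\]
for all such $n$ and $t$.
The expansion comes from Lemma~\ref{lem:ab}~(3).

Write $c_n=\cos\alpha_n$, with $\alpha_n$ imaginary if $c_n>1$, so that $n\alpha_n\to\ell\sqrt{K/N'}$.
Since the $y_t$ are positive, Sturm comparison for this difference inequality gives $n\alpha_n<\pi$ when $\alpha_n$ is real, and
\[
y_t\ge\frac{\sin((1-t)n\alpha_n)}{\sin(n\alpha_n)}\,y_0+\frac{\sin(tn\alpha_n)}{\sin(n\alpha_n)}\,y_1.
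\]
If $\alpha_n=0$, the coefficients are $1-t$ and $t$.
Letting $n\to\infty$, we obtain $y_t\ge\sigma^{N'}_{1-t}(\ell)y_0+\sigma_t^{N'}(\ell)y_1$ for every dyadic $t$.

Integration against $\Pi$ gives \eqref{eq:reduced} for dyadic $t$.
The left-hand side of \eqref{eq:reduced} is upper semicontinuous in $t$, and the right-hand side is lower semicontinuous by Fatou's lemma.
So \eqref{eq:reduced} holds for all $t$, and Fact~\ref{fact:reduced} completes the proof.
\end{proof}

\section{Optimality of the distortion coefficients}
\label{sec:optimal}

The coefficient $\beta_i$ depends only on $\ell_i$ and on the measure $\sum_j\lambda_j\delta_{\ell_j}$.
We show that, in the range below, every such measure arises from a configuration at which no coefficient can be increased.

Let $N\ge2$ be an integer, and let $X$ be the simply connected $N$-dimensional space form of Ricci curvature $K$.
Fix a weight $\lambda$, distances $0\le\ell_i<D/2$, and an orthonormal basis $e_1,\dots,e_N$ of $T_oX$.
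For $\alpha=(i,k,\pm)$, put
\[
\lambda_\alpha=\frac{\lambda_i}{2N},\qquad v_\alpha=\pm\ell_ie_k,\qquad x^\circ_\alpha=\exp_ov_\alpha.
\]
The distances from $o$ to these $2Nm$ points have the distribution $\sum_j\lambda_j\delta_{\ell_j}$.

\begin{proposition}
\label{prop:optimal}
The configuration $(x^\circ,o)$ is admissible.
Suppose that \eqref{eq:BM} holds on $X$ for the weight $(\lambda_\alpha)$ with positive coefficients $\beta'_\alpha$ that are continuous at $(x^\circ,o)$.
Then $\beta'_\alpha(x^\circ,o)\le\beta_\alpha(x^\circ,o)$ for every $\alpha$.
\end{proposition}

\begin{proof}
Points in a ball of radius less than $D/2$ have a unique barycenter.
It is the only solution of $\sum_\alpha\lambda_\alpha\exp_z^{-1}x_\alpha=0$ in that ball \cite{Afs11}.
For $x^\circ$, this solution is $o$.

The Hessian of $\frac12d(\cdot,x_\alpha^\circ)^2$ at $o$ has the eigenvalue $1$ along $e_k$ and the eigenvalue $\ell_is'(\ell_i)/s(\ell_i)$ on $e_k^\perp$.
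The weighted sum of these Hessians is therefore $\bar a$ times the identity, where $\bar a=\sum_i\lambda_ia(\ell_i)>0$.
In particular, $(x^\circ,o)$ is admissible.
By the implicit function theorem, the barycenter of the points $\exp_o(v_\alpha+\xi_\alpha)$ is
\[
\exp_o\left(\frac1{\bar a}\sum_\alpha\lambda_\alpha\xi_\alpha+O(|\xi|^2)\right).
\]

Let $B$ be the closed unit ball of $T_oX$.
For arbitrary $q_\alpha>0$, put $A_\alpha=\exp_o(v_\alpha+\varepsilon q_\alpha B)$.
The Jacobian of $\exp_o$ at $v_\alpha$ is $b(\ell_i)^{-N}$.
Hence, as $\varepsilon\downarrow0$,
\[
\mm(A_\alpha)^{1/N}=\frac{\varepsilon q_\alpha|B|^{1/N}}{b(\ell_i)}+o(\varepsilon),\qquad
\mm(Z)^{1/N}\le\frac{\varepsilon|B|^{1/N}}{\bar a}\sum_\alpha\lambda_\alpha q_\alpha+o(\varepsilon).
\]
Since $\beta_\alpha(x^\circ,o)^{1/N}=b(\ell_i)/\bar a$, the assumed inequality gives
\[
\sum_\alpha\lambda_\alpha q_\alpha\left(\frac{\beta'_\alpha(x^\circ,o)}{\beta_\alpha(x^\circ,o)}\right)^{1/N}\le\sum_\alpha\lambda_\alpha q_\alpha.
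\]
Letting all but one of the $q_\alpha$ tend to $0$ proves the claim.
\end{proof}

For integer $N$ and $m\ge2$, the power $Q_N(p)$ in \eqref{eq:BBL} is already optimal on $\R^N$ \cite[Section 6]{Sat26}.

\end{document}
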